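# One Change of Measure Shows That Bounded Metric Entropy Does Not Imply Learnability

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of the theorem of Dudley, Kulkarni, Richardson, and Zeitouni that a concept class can have uniformly bounded metric entropy under a class of distributions and still fail to be probably approximately correct (PAC) learnable. The proof treats their original example, forces the probability of error arbitrarily close to 1, and consists of adding the probabilities of disjoint events under one auxiliary measure.**

*Index Terms*—**PAC learning, metric entropy, class of distributions, change of measure.**

## I. Introduction

Fix a measurable space $(\mathscr X,\mathscr B)$, a class $\mathscr P$ of probability measures on it, and a class of concepts $\mathscr C\subset\mathscr B$. A learner who knows $\mathscr P$ and $\mathscr C$ observes
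$$\mathscr D_n(c)=\big((X_1,I_c(X_1)),\dots,(X_n,I_c(X_n))\big),$$
where the target $c\in\mathscr C$ is unknown and $X_1,\dots,X_n$ are independent with an unknown law $P\in\mathscr P$. The aim is to approximate $c$ in the pseudometric $d_P(c,c')=P(c\triangle c')$. By a *learning rule* we mean a map $T^n:(\mathscr X\times\{0,1\})^n\to\mathscr C$ for which all the sets
$$\{z:\ d_P(c,T^n(z))\le\epsilon\},\qquad P\in\mathscr P,\ c\in\mathscr C,\ \epsilon>0, \tag{1}$$
are product measurable. Given a rule and an accuracy $\epsilon$, the probability of success is
$$s(P,c)=P^n\big(d_P(c,T^n(\mathscr D_n(c)))\le\epsilon\big).$$
In the spirit of Valiant [1], call $\mathscr C$ *PAC learnable under* $\mathscr P$ if for all $\epsilon,\delta>0$ some rule $T^n$ has $s(P,c)>1-\delta$ for every $P\in\mathscr P$ and $c\in\mathscr C$.

Write $N(\epsilon,\mathscr C,P)$ for the least number of open $d_P$-balls of radius $\epsilon$, with centers in $\mathscr B$, that cover $\mathscr C$. Its logarithm is the *metric entropy*. The condition
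$$\sup_{P\in\mathscr P}N(\epsilon,\mathscr C,P)<\infty\quad\text{for every }\epsilon>0 \tag{2}$$
characterizes learnability when $\mathscr P$ has one element [2]. Subject to measurability assumptions, it also does so when $\mathscr P$ contains all probability measures (see [3] and the references in [4]). Benedek and Itai [2] conjectured that it does so for every $\mathscr P$.

Dudley, Kulkarni, Richardson, and Zeitouni [4] refuted the conjecture with the example recalled in Section II. Their proof averages over all permutations of $k$ coordinates and conditions on the sample. It then factors and counts the permutations compatible with the sample, and uses the Borel–Cantelli lemma to find many concepts indistinguishable from the target.

Several related results have appeared since. Darnstädt, Simon, and Szörényi [5, Theorem 2] showed, for a close variant, that even rules with values outside $\mathscr C$ fail for all $\epsilon<1/2$ and $\delta<1$. Golovnev, Pál, and Szörényi [6] gave a quantitative version on finite cubes. They use only one measure for each target, as we shall, and go on to compute the posterior law of the target and estimate the number of concepts consistent with the sample. Hopkins, Kane, Lovett, and Mahajan [7] gave a further counterexample, on $\{0,1,2\}^{\mathbb N}$, again with one measure for each target.

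The purpose of this note is to prove the theorem of [4], for the same example and with the same constants, without a prior, a posterior, or a count of consistent concepts. We compare every candidate law with one auxiliary measure, under which the learner's disjoint decision regions have total mass at most 1. This device is familiar from converses in channel coding [8], [9] and from packing arguments in differential privacy [10]. What appears to be new is the observation that, applied to transpositions alone, it gives the whole theorem.

## II. The Counterexample

The following construction is that of [4]. Take $\mathscr X=\{0,1\}^{\mathbb N}$ with its Borel $\sigma$-field, write $x^i$ for the $i$th coordinate of $x$, and put
$$c_i=\{x:\ x^i=1\},\qquad \mathscr C=\{c_1,c_2,\dots\},\qquad p_i=\frac1{\log_2(i+1)}.$$
Thus $1=p_1>p_2>\cdots$. Since any power of $\log i$ is eventually smaller than $i$,
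$$\sum_i p_i^n=\infty\quad\text{for every }n. \tag{3}$$
Denote by $\beta_p$ the law on $\{0,1\}$ that gives mass $p$ to 1. The class $\mathscr P$ consists of $P_I=\beta_{p_1}\otimes\beta_{p_2}\otimes\cdots$ and all measures obtained from it by permuting the factors.

Under any $P\in\mathscr P$, at most $2^{1/\epsilon}-1$ concepts have probability $\epsilon$ or more, and the rest lie in the $\epsilon$-ball about $\varnothing$. Hence $N(\epsilon,\mathscr C,P)\le2^{1/\epsilon}$, and (2) holds.

*Theorem 1 ([4]):* The class $\mathscr C$ fails to be PAC learnable under $\mathscr P$. In fact, if $0<\epsilon<1-1/\log_2 3$, then for every $n$ and every learning rule $T^n$,
$$\inf_{P\in\mathscr P,\ c\in\mathscr C}s(P,c)=0.$$

*Proof:* For $j\ge2$, let $P_j\in\mathscr P$ be $P_I$ with factors 1 and $j$ exchanged. Then $P_j(c_j)=1$. So with target $c_j$ all labels are 1 almost surely, and every other concept is at distance at least $1-p_2>\epsilon$ from the target. Therefore $s(P_j,c_j)=P_j^n(A_j)$, where
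$$A_j=\{(x_1,\dots,x_n):\ T^n((x_1,1),\dots,(x_n,1))=c_j\}.$$
The sets $A_j$ are disjoint. They are measurable, being sections of sets of the form (1).

Let $Q=\beta_{1/2}\otimes\beta_{p_2}\otimes\beta_{p_3}\otimes\cdots$. It differs from $P_j$ only in factors 1 and $j$, where
$$\beta_{1/2}\ge\tfrac12\,\beta_{p_j}\qquad\text{and}\qquad\beta_{p_j}\ge p_j\,\beta_1$$
as measures on $\{0,1\}$. Taking products gives $Q^n\ge(p_j/2)^nP_j^n$, and so
$$1\ \ge\ \sum_{j\ge2}Q^n(A_j)\ \ge\ \sum_{j\ge2}\Big(\frac{p_j}2\Big)^n s(P_j,c_j). \tag{4}$$
By (3), this forces $\inf_j s(P_j,c_j)=0$. □

The first remark below recovers the closing observation of [4]. The other two go beyond [4] and are not needed for its results.

*Remark 1:* Multiply every $p_i$ with $i\ge2$ by a constant $\theta\in(0,1]$. The covering bound and (3) remain valid, and the proof applies word for word to all $\epsilon<1-\theta/\log_2 3$. Any prescribed $\epsilon<1$ is reached by taking $\theta$ small.

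*Remark 2:* Theorem 1 holds for every $\epsilon<1$ even with the $p_i$ unchanged. Choose $m\ge2$ with $p_{m+1}<1-\epsilon$. For $j\ge1$, now obtain $P_j$ from $P_I$ by exchanging factors $i$ and $jm+i$ for $i=1,\dots,m$. Take the target $c_{jm+1}$, which has $P_j$-probability 1.

Let $A_j$ be the set of samples on which $T^n$, given labels all equal to 1, returns a concept within $d_{P_j}$-distance $\epsilon$ of this target. Such a concept has its index in $\{jm+1,\dots,jm+m\}$, so the $A_j$ are disjoint.

Let $Q$ be $P_I$ with its first $m$ factors replaced by $\beta_{1/2}$. It agrees with $P_j$ outside the $2m$ exchanged coordinates. On each of these, $Q$ gives both values mass at least $q_j=p_{jm+m}$, because $p_i\le1/2$ for $i\ge3$. Hence $Q\ge q_j^{2m}P_j$, and as in (4),
$$\sum_{j\ge1}q_j^{2mn}\,s(P_j,c_{jm+1})\le1.$$
Since $\sum_jq_j^{2mn}=\infty$, the success probabilities again have infimum 0.

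*Remark 3:* Together with Bessel's inequality, the method yields the conclusion of [5] for the present example: *if $\epsilon<1/2$, then $\inf s(P,c)=0$ even for rules with values in $\mathscr B$*, still assuming the sets (1) measurable.

Choose $k\ge4$ so that $\gamma=1-2\epsilon/(1-p_k)$ is positive. For $j\ge k$, let $R_j$ be $P_I$ with factors 3 and $j$ exchanged, and note that $p_3=1/2$. The inequalities $\beta_{1/2}\ge\frac12\beta_{p_j}$ and $\beta_{p_j}\ge2p_j\beta_{1/2}$ give
$$P_I^n\ge p_j^nR_j^n. \tag{5}$$

We first bound the total weight of the targets that one set $h\in\mathscr B$ can approximate. Let $\mu$ be $P_I$ conditioned on $x^3=0$, and put $a_j=\mu(h\mid x^j=1)$ and $b_j=\mu(h\mid x^j=0)$. Counting only errors on the event $x^3=0$ gives
$$d_{R_j}(c_j,h)\ge(1-p_j)\,\frac{(1-a_j)+b_j}2 .$$
Thus $d_{R_j}(c_j,h)\le\epsilon$ implies $a_j-b_j\ge\gamma$. The functions $(x^j-p_j)/\sqrt{p_j(1-p_j)}$, $j\ge k$, are orthonormal in $L^2(\mu)$, and their inner products with $I_h$ are $\sqrt{p_j(1-p_j)}\,(a_j-b_j)$. Since $1-p_j\ge1/2$, Bessel's inequality yields
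$$\sum_{j\ge k:\ d_{R_j}(c_j,h)\le\epsilon}p_j\ \le\ \frac2{\gamma^2}. \tag{6}$$

Let $G_j\subset\mathscr X^n$ be the event that the rule succeeds for the pair $(R_j,c_j)$. A sample has $2^n$ labelings, so at most $2^n$ outputs can arise from it (a count also used in [2]). Applying (6) to each output shows that $\sum_{j\ge k}p_jI_{G_j}\le2^{n+1}/\gamma^2$ everywhere. Integrating against $P_I^n$ and using (5), we obtain
$$\sum_{j\ge k}p_j^{n+1}\,s(R_j,c_j)\le\frac{2^{n+1}}{\gamma^2}.$$
By (3), $\inf_js(R_j,c_j)=0$.
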